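# Clustering with Unknown Covariance and Sparse Discriminants: The Minimax Rate at the Low-Degree Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian mixture with unknown common covariance can be clustered in high dimensions when its discriminant vectors are sparse. Known methods attain the minimax excess risk $s\log d/n$ only when started near the truth. We give a two-stage method that needs no initialization and allows any fixed number of components and any fixed separation. The "search" stage uses higher cumulants to find a one-dimensional projection that keeps all component means apart. The "refine" stage turns this projection into nearly unbiased surrogate labels and regresses them on the data. The method attains the minimax rate in polynomial time once $n\gtrsim s^m\log d$. The exponent $m$ is given exactly by Gauss–Hermite quadrature: it is $4$ for two components, and it rises in steps of two as more components with smaller weights are allowed. More generally, time polynomial in $n$ and $d^{\ell}$ suffices when $n\gtrsim s^m\ell^{1-m}\log d$. We prove a low-degree lower bound that matches this whole curve up to constants, including the logarithm.

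## 1 Introduction

Suppose that $x_1,\dots,x_n\in\mathbb R^d$ are drawn independently from the mixture

$$\sum_{a=1}^k\pi_a\,N(\mu_a,\Sigma),\tag{1.1}$$

with all parameters unknown. Clustering asks for a rule that assigns a new observation to its component. The optimal rule is linear, with coefficients given by the discriminant vectors $\Sigma^{-1}(\mu_a-\mu_b)$. When $d\gg n$, it is customary to assume that these vectors involve only $s$ coordinates (Azizyan et al., 2015; Cai et al., 2019). The means and the covariance may be dense.

For known spherical covariance, the computational picture resembles that of sparse PCA, with a threshold near $n=s^2$ (Azizyan et al., 2013; Fan et al., 2018; Löffler et al., 2022). When $\Sigma$ is unknown, the covariance of the data can be exactly the identity, so second moments reveal nothing. The closest results are the following.

- Cai et al. (2019) show that a regularized EM algorithm, CHIME, attains the minimax excess risk $s\log d/n$. Their analysis requires a sufficiently large separation and an initial estimate near the truth.
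- Azizyan et al. (2015) need no initialization, but treat two components and do not reach the minimax rate. They use the estimator of Hardt and Price (2015), whose guarantee needs about $\epsilon^{-6}\log d$ samples for entrywise covariance error $\epsilon$. At $\epsilon\asymp1/s$, this is $s^6\log d$.
- Verzelen and Arias-Castro (2017) study detection and feature selection for two components with a sparse mean difference. In the balanced case, their coordinatewise moment tests use about $s^4\log d$ samples, whereas exhaustive search uses about $s\log d$.

These works leave open how many samples an efficient method needs to cluster (1.1) at the minimax rate. For $k\ge3$, we are not aware of any such guarantee without an initialization assumption.

Our method has two stages.

- The "search" stage outputs a list of directions. Along one of them, all $k$ means are a constant distance apart. That direction need not be close to a discriminant vector.
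- The "refine" stage selects such a direction and builds polynomials of the projection that can replace the unobserved labels. One Lasso regression per component then gives the optimal rate.

Assume $k\le K$ and $\pi_a\ge w$. Let $w_r$ be the smallest weight of the $r$-point Gauss–Hermite rule, and define

$$m=2\max\{r\le K:\ w_r\ge w\}.\tag{1.6}$$

The sequence $w_r$ is nonincreasing, with $w_2=1/2$, $w_3=1/6$, $w_4\approx0.0459$ and $w_5\approx0.0113$. Thus $m=4$ when $K=2$. For $K\ge 4$, the first values are:

| Smallest allowed weight $w$ | $(1/6,\,1/2]$ | $(w_4,\,1/6]$ | $(w_5,\,w_4]$ |
|---|---|---|---|
| Sample size for polynomial time | $s^4\log d$ | $s^6\log d$ | $s^8\log d$ |

We make three contributions.

- We attain excess risk $O(s\log d/n)$ in polynomial time for $n\gtrsim s^m\log d$, without initialization, large separation or knowledge of $k$.
- For each integer $1\le\ell\le s$, we attain the same risk in time $(nd^\ell)^{O(1)}$ for $n\gtrsim s^m\ell^{1-m}\log d$. At $\ell=s$ this is the statistical threshold.
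- Below a constant multiple of this sample size, polynomials of degree $\ell\log d$ cannot detect the mixture, provided $s^2\le d^{1-\alpha}$ for a fixed $\alpha>0$. Detection reduces to clustering. This is evidence of hardness, not an unconditional bound on all algorithms.

Several ingredients have precedents. For sparse PCA, Wang et al. (2014) confine the computational barrier to the required sample size by refining a crude global estimate, and Ding et al. (2024) trade time against samples by enumerating small supports. Blanchard et al. (2006) use Stein's identity to find non-Gaussian directions. Our univariate moment argument follows Lindsay (1989) and Wu and Yang (2020). Mai et al. (2012) treat sparse discriminant analysis as a regression. Hiding a quadrature rule along one direction is due to Diakonikolas et al. (2017), and Diakonikolas et al. (2022) use sparse hidden directions for an $s^4$ statistical query bound in robust mean estimation. For dense mixtures with unknown covariance, see Davis et al. (2021), and see Buhai and Steurer (2023) and Anderson et al. (2026) for the role of the smallest weight.

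§2 collects background, §3 describes the method, and §4 states the results. §5 proves the upper bounds from lemmas established in the appendices. §6 discusses the scope of the results, and §7 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $v_S$ for $v$ with its entries outside $S$ set to zero. Constants $c,C$, and those in $O(\cdot)$, depend only on the fixed parameters $K,w,\delta,M$ of §4. Unnumbered constants may change between occurrences. Throughout, $d\ge2$ and

$$\eta=\sqrt{\log d/n},\qquad \rho=\sqrt{s\log d/n}.$$

## 2 Background

**Clustering Risk:** Let $X$ follow (1.1), with label $Y$. Put $\bar\mu=\mathbb EX$, $\nu_a=\mu_a-\bar\mu$ and $\beta_a=\Sigma^{-1}\nu_a$. The posterior probability of label $a$ is proportional to $e^{g_a(x)}$, where

$$g_a(x)=\langle\beta_a,\,x-\bar\mu-\nu_a/2\rangle+\log\pi_a .$$

The Bayes rule is $\psi^*=\arg\max_ag_a$. The excess risk of a rule $\psi:\mathbb R^d\to[K]$ is

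$$\mathcal E(\psi)=\min_{\sigma}\mathbb P\{\sigma(\psi(X))\ne Y\}-\mathbb P\{\psi^*(X)\ne Y\},$$

where $\sigma$ ranges over permutations of $[K]$.

**Gaussian Quadrature:** Let $h_j$ be the Hermite polynomials, orthonormal under $N(0,1)$. The $r$-point Gauss–Hermite rule puts mass $1/\sum_{j<r}h_j(\xi)^2$ on each root $\xi$ of $h_r$. It is a probability distribution with the same first $2r-1$ moments as $N(0,1)$ (Szegő, 1975, §3.4). The next lemma explains the definition of $m$. Here $\kappa_r$ is the $r$-th cumulant.

**Lemma 2.1.** There are constants $c_0,C_0>0$ with the following property. If $A$ takes at most $K$ values, each with probability at least $w$, and has standard deviation $\varsigma>0$, then

$$c_0\le\max_{3\le r\le m}|\kappa_r(A)|/\varsigma^r\le C_0 .$$

*Proof.* See §A. □

**Cumulant Vectors:** Let $Z=\nu_Y$, $Q=\mathbb EZZ^T$ and $\|u\|_Q=(u^TQu)^{1/2}$. Since $\pi_a\ge w$,

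$$|\langle u,\mu_a-\mu_b\rangle|\le2\|u\|_Q/\sqrt w.\tag{2.1}$$

For $r\ge3$, let $b_r(u)\in\mathbb R^d$ have as its $j$-th entry the joint cumulant of $X_j$ and $r-1$ copies of $u^TX$. Write $\kappa_r(u)=\kappa_r(u^TX)=\langle b_r(u),u\rangle$.

These cumulants are unchanged by shifts and by independent Gaussian noise, so $X$ may be replaced by $Z$. Hence $b_r(u)$ lies in the span of the $\nu_a$. It is homogeneous of degree $r-1$ in $u$, and depends on $u$ only through the numbers $\langle u,\nu_a\rangle$.

**Moment Estimates:** Unless stated otherwise, we estimate expectations by the median of means. With $N$ observations of bounded variance and $q\le N$ blocks, its error is at most $C\sqrt{q/N}$ with probability at least $1-e^{-q/8}$. This follows from Chebyshev's and Hoeffding's inequalities. Cumulants are polynomials in moments, and we estimate them by substitution.

## 3 "Search and Refine" for Sparse Clustering

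Split the sample into five parts of size $\lfloor n/5\rfloor$. Subtract the sample mean of the first part from all other points, including future ones. In the model of §4, $X-\bar\mu$ is sub-Gaussian with a bounded parameter. So with probability at least $1-1/(3d)$, the shifted mixture satisfies

$$\|\bar\mu\|_\infty\le C\eta.\tag{3.1}$$

We work with the shifted mixture from now on.

### 3.1 "Refine" Stage: Surrogate Labels

Define the gap of a direction by

$$\operatorname{gap}(u)=\min_{a\ne b}|\langle u,\mu_a-\mu_b\rangle|.$$

For real $t$, let $W_t=\exp(t\partial^2/2)$ act on univariate polynomials. Then $W_tW_{t'}=W_{t+t'}$. For $t\ge0$ we have $W_tp(z)=\mathbb E\,p(z+\sqrt t\,G)$, where $G\sim N(0,1)$.

Put $z_b=\langle u,\mu_b\rangle$ and $\sigma^2=u^T\Sigma u$. Stein's identity gives, for every polynomial $\varphi$,

$$\mathbb E[X\varphi(u^TX)]=\sum_b\pi_b\Big[(W_{\sigma^2}\varphi)(z_b)\,\mu_b+(W_{\sigma^2}\varphi)'(z_b)\,\Sigma u\Big].\tag{3.2}$$

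When the $z_b$ are distinct, we can choose $W_{\sigma^2}\varphi$ to have value $\mathbb 1\{a=b\}$ and derivative zero at each $z_b$. Then (3.2) equals $\pi_a\mu_a$, exactly as if $\varphi(u^TX)$ were the indicator of $\{Y=a\}$. This holds however much the projected components overlap.

To estimate the univariate parameters, we use *templates*. A template is a mixture $\sum_{a\le k'}\pi'_aN(z'_a,\sigma'^2)$ whose parameters are multiples of $1/n$ and satisfy

$$2\le k'\le K,\qquad\pi_a'\ge w/2,\qquad |z_a'|,\ \sigma'^2\le M^{3/2}+2,\qquad|z_a'-z_b'|\ge\delta_1/2\quad(a\ne b).$$

---

**Algorithm 1** "Refine" stage.

**Input:** A list $\mathcal U$ of unit vectors. **Parameters:** $\delta_1,\tau,\lambda$, and $R=M^{5/2}$.

1. From part 4, estimate the first $2K$ moments of $u^TX$ for each $u\in\mathcal U$. Accept a pair consisting of $u$ and a template if the moments of the template are within $\tau$ of these estimates.
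2. Choose an accepted pair with the most components. Call it $\widehat u$ and $(\widehat k,\widehat\pi,\widehat z,\widehat\sigma^2)$.
3. Let $L_a$ be the polynomial of degree below $2\widehat k$ with $L_a(\widehat z_b)=\mathbb 1\{a=b\}$ and $L_a'(\widehat z_b)=0$ for all $b$. Set $\varphi_a=W_{-\widehat\sigma^2}L_a$.
4. From part 5, compute a coordinatewise estimate $\widehat\nu_a$ of $\mathbb E[X\varphi_a(\widehat u^TX)]/\widehat\pi_a$, and the sample covariance matrix $\widehat\Omega$.
5. For each $a$, solve
$$\widehat\gamma_a\in\operatorname*{argmin}_{\|\gamma\|_1\le R\sqrt s}\ \tfrac12\gamma^T\widehat\Omega\gamma-\langle\widehat\nu_a,\gamma\rangle+\lambda\|\gamma\|_1 .$$
6. Let $\widehat N$ and $\widehat\Gamma$ have columns $\widehat\nu_a$ and $\widehat\gamma_a$, and let $\widehat\Pi=\operatorname{diag}(\widehat\pi)$. Let $\widehat\beta_a$ be the columns of $\widehat\Gamma(I-\widehat\Pi\widehat N^T\widehat\Gamma)^{-1}$.

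**Output:** $\widehat\psi=\arg\max_a\widehat g_a$, where $\widehat g_a(x)=\langle\widehat\beta_a,x-\widehat\nu_a/2\rangle+\log\widehat\pi_a$. If a step is undefined, output any rule.

---

### 3.2 "Search" Stage: Cumulant Screening

The search first reduces the problem to $O(s)$ coordinates. Cumulant vectors then turn weak projections, supported on $O(\ell)$ coordinates, into a strong one.

---

**Algorithm 2** "Search" stage.

**Parameters:** An integer $1\le\ell\le s$ and small constants $\epsilon_1,\epsilon_2,\epsilon_3$. Put $t=\epsilon_1\sqrt{\ell/s}$, $\zeta=\epsilon_3s^{-m}$ and
$$\mathcal N=\{u\in(\zeta\mathbb Z)^d:\ \|u\|\le1,\ \|u\|_0\le K\ell\}.$$

1. From part 2, compute estimates $\widehat\kappa_r(u)$ for $u\in\mathcal N$ and $3\le r\le m$.
2. Set $S=\emptyset$. While some $u\in\mathcal N$ has support disjoint from $S$ and $|\widehat\kappa_r(u)|\ge c_0t^r/2$ for some $r$, add the support of $u$ to $S$.
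3. From part 3, estimate $b_r(y)_S$ for $3\le r\le m$ and every $y\in\mathcal N$ supported on $S$.
4. For every choice of at most $K$ of these estimates, add to $\mathcal U$ an $\epsilon_2$-net of the unit sphere of their span, of size $O(1)$.

**Output:** $\mathcal U$.

---

Since $s\le d$, both $\mathcal N$ and $\mathcal U$ have size $d^{O(\ell)}$. There are $n^{O(1)}$ templates, and the programs in Algorithm 1 are convex quadratic programs. The total running time is therefore $(nd^\ell)^{O(1)}$.

## 4 Theoretical Results

Fix an integer $K\ge2$ and reals $0<w\le1/2$, $\delta>0$ and $M\ge\max\{1,\delta\}$. The class $\mathcal M_d(s)$ consists of the mixtures (1.1) for which

$$\begin{cases}2\le k\le K,\qquad \pi_a\ge w,\qquad M^{-1}I\preceq\Sigma\preceq MI;\\ \delta\le\|\Sigma^{-1/2}(\mu_a-\mu_b)\|\le M\quad\text{for all }a\ne b;\\ \text{all }\Sigma^{-1}(\mu_a-\mu_b)\text{ are supported on one set }S^*\text{ with }|S^*|\le s.\end{cases}$$

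The method is given $s,K,w,\delta,M$. In this class each $\beta_a$ is supported on $S^*$. The norms $\|\mu_a-\mu_b\|$, $\|\nu_a\|$ and $\|\beta_a\|$ are at most $M^{3/2}$, and $\operatorname{tr}Q\le M^3$.

### 4.1 Main Result

**Theorem 4.1.** The constants in Algorithms 1 and 2, and a constant $C_*$, can be chosen so that the following holds. Let $1\le\ell\le s\le d$ and

$$n\ge C_*\,\frac{s^m\log d}{\ell^{\,m-1}}.\tag{4.1}$$

For every mixture in $\mathcal M_d(s)$, the method runs in time $(nd^\ell)^{O(1)}$. With probability at least $1-1/d$, we have $\widehat k=k$ and, after relabeling,

$$\max_a\|\widehat\beta_a-\beta_a\|\le C\sqrt{\frac{s\log d}{n}},\qquad\mathcal E(\widehat\psi)\le C\,\frac{s\log d}{n}.\tag{4.2}$$

*Proof.* Condition (4.1) implies $n\ge C_*s\log d$. Combine (3.1) with Theorems 4.3 and 4.4 below, which use independent parts of the sample. □

**Minimax-Optimality:** Cai et al. (2019) prove a lower bound of the same order as (4.2). We include a version for our class.

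**Proposition 4.2.** Let $2\le s\le\sqrt d$, $n\ge s\log d$ and $d\ge C$. For every estimator $\widehat\psi$, some mixture in $\mathcal M_d(s)$ has $\mathcal E(\widehat\psi)\ge c\,s\log d/n$ with probability at least $1/2$.

*Proof.* See §D.1. □

### 4.2 Analysis of the "Refine" Stage

**Theorem 4.3.** Fix any $\delta_1,C_1>0$, on which the constants below may depend, and assume (3.1). Let $\mathcal U$ be a fixed list of $C_1s$-sparse unit vectors with $\log|\mathcal U|\le C_1s\log d$. Suppose that some $u\in\mathcal U$ has $\operatorname{gap}(u)\ge\delta_1$. Take $\tau=C_2\rho$ and $\lambda=C_3\eta$ for suitable constants $C_2,C_3$.

If $n\ge Cs\log d$, then with probability at least $1-1/(3d)$, Algorithm 1 returns $\widehat k=k$ and satisfies (4.2).

*Proof.* See §5.1. □

Thus any constant gap suffices, and this stage needs only the statistically necessary sample size.

### 4.3 Analysis of the "Search" Stage

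**Theorem 4.4.** Put $\delta_0=\delta/(2\sqrt M)$ and $\delta_1=\delta_0/(8K^{5/2})$. Assume (3.1) and (4.1). For suitable $\epsilon_1,\epsilon_2,\epsilon_3$ and $C_1$, and all sufficiently large $C_*$, the list produced by Algorithm 2 satisfies the hypotheses of Theorem 4.3 with probability at least $1-1/(3d)$.

*Proof.* See §5.2. □

### 4.4 Sharpness of the Time–Sample Tradeoff

Let $A$ follow the $(m/2)$-point Gauss–Hermite rule, with nodes $\xi_a$. For an $s$-sparse unit vector $v$, let $P_v$ be the law of

$$\sqrt\omega\,Av+N(0,\,I-\omega vv^T),$$

where the two summands are independent. Its separations are $\sqrt{\omega/(1-\omega)}\,|\xi_a-\xi_b|$. Choose $\omega\in(0,1)$ so that the smallest of them equals $\delta$.

The weights of $P_v$ are at least $w$, and its discriminant vectors are multiples of $v$. Hence $P_v\in\mathcal M_d(s)$ whenever $M\ge M_0(\delta,m)$. Let $\mathbb P$ be the law of $n$ observations from $P_v$, where $v=\mathbf 1_T/\sqrt s$ for a uniformly random $s$-subset $T$. Let $\mathbb Q=N(0,I)^{\otimes n}$.

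**Theorem 4.5.** For every $\alpha>0$ there is $c_\alpha>0$ with the following property. Suppose $s^2\le d^{1-\alpha}$, $d^{\alpha/2}\ge2$, $\ell\ge1$ and

$$n\le c_\alpha\,\frac{s^m\log d}{\ell^{\,m-1}}.$$

Then every polynomial $f$ of degree at most $\ell\log d$ in the data satisfies

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le2d^{-\alpha/4}\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

*Proof.* See §D.2. □

**Proposition 4.6.** There is a constant $\epsilon_0>0$ with the following property. Suppose a procedure uses $n$ observations and achieves $\mathcal E\le\epsilon_0$ with probability $0.9$ under every $P_v$. Then $n+O(s\log d)$ observations suffice to test $N(0,I)$ against all $P_v$, with both error probabilities at most $0.2$. The test runs the procedure once, evaluates its rule $O(s\log d)$ times, and otherwise takes polynomial time.

*Proof.* See §D.3. □

## 5 Proof of Main Results

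By (3.1), $|\langle u,\bar\mu\rangle|\le C\rho\le1$ for every $O(s)$-sparse $u$ in the unit ball. Consequently all moments estimated by the algorithms are bounded, as are the variances of the corresponding variables. The sample size conditions make $\rho$ smaller than any required constant.

### 5.1 Proof of Theorem 4.3

**Proof Strategy:** Lemma 5.1 identifies the projected mixture. Identity (3.2) then gives the means, up to one error that is small in $\ell_2$ and another that is small in $\ell_\infty$. Lemma 5.2 passes from means to discriminants, and Lemma 5.3 passes to the risk.

**Lemma 5.1.** Consider a mixture $\sum_{a\le k}\pi_aN(z_a,\sigma^2)$ with $k\le K$, $\pi_a\ge w$ and $|z_a|,\sigma^2\le C$. The $z_a$ need not be distinct. Suppose that its first $2K$ moments are within $\tau'\le c$ of those of a template. Then $k'\le k$. If $k'=k$, then after relabeling, the weights, means and variances of the two mixtures differ by at most $C\tau'$.

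*Proof.* See §B.1. □

Let $\Omega=\operatorname{Cov}(X)=\Sigma+Q$ and $\gamma_a=\Omega^{-1}\nu_a$, so that $\|\gamma_a\|\le R$.

**Lemma 5.2.** Suppose that $\widehat k=k$, that $|\widehat\pi_a-\pi_a|\le C\rho$, and that

$$\widehat\nu_a=\nu_a+e_a+f_a,\qquad\|e_a\|\le C\rho,\qquad\|f_a\|_\infty\le C\eta,\tag{5.1}$$

$$\max_a\|(\widehat\Omega-\Omega)\gamma_a\|_\infty\le C\eta,\qquad\sup_{\|v\|=1,\ \|v\|_0\le2s}|v^T(\widehat\Omega-\Omega)v|\le C\rho.\tag{5.2}$$

Then $\|\widehat\beta_a-\beta_a\|\le C\rho$ and $\|\widehat\beta_a\|_1\le C\sqrt s$.

*Proof.* See §B.2. □

**Lemma 5.3.** Under (3.1) and the hypotheses of Lemma 5.2, $\mathcal E(\widehat\psi)\le C\rho^2$.

*Proof.* See §B.3. □

We now verify the hypotheses of Lemma 5.2. Use $Cs\log d$ blocks in Step 1. By a union bound, all moment estimates are within $\tau/2$ of the truth, except with probability $1/(9d)$. Each accepted template is then within $3\tau/2$ of the true moments, so it has at most $k$ components by Lemma 5.1.

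For a direction with gap at least $\delta_1$, rounding the true parameters gives a template with $k$ components. Rounding changes the moments by $O(1/n)\le\tau/2$, so this pair is accepted. Hence $\widehat k=k$. By Lemma 5.1, the chosen template is within $C\rho$ of the true parameters $(\pi,z,\sigma^2)$ of $\widehat u^TX$.

The nodes $\widehat z_b$ are bounded and separated, so $L_a$ and $\varphi_a$ have bounded coefficients. Since $W_{\sigma^2}\varphi_a=W_{\sigma^2-\widehat\sigma^2}L_a$,

$$(W_{\sigma^2}\varphi_a)(z_b)=\mathbb 1\{a=b\}+O(\rho),\qquad(W_{\sigma^2}\varphi_a)'(z_b)=O(\rho).$$

Substituting in (3.2) gives

$$\mathbb E[X\varphi_a(\widehat u^TX)]/\widehat\pi_a=\nu_a+\Big[\sum_bO(\rho)\,\nu_b+O(\rho)\,\Sigma\widehat u\Big]+O(1)\,\bar\mu .$$

Take the bracket as $e_a$. Part 5 is independent of $\widehat u$ and $\varphi_a$. With $C\log d$ blocks, its estimation error is $O(\eta)$ in every coordinate, except with probability $1/(9d)$. Together with (3.1), this gives (5.1).

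Finally, products of sub-Gaussian variables are subexponential. Bernstein's inequality therefore gives (5.2), except with probability $1/(9d)$. Its first bound uses a union over coordinates. Its second uses a $1/4$-net of the sphere on each support, with $e^{O(s\log d)}$ points in all. Lemmas 5.2 and 5.3 finish the proof. □

### 5.2 Proof of Theorem 4.4

**Proof Strategy:** Lemma 5.4 shows that screening keeps few coordinates while keeping the means apart. Lemma 5.5 approximates a separating direction by a short combination of cumulant vectors. The size of its coefficients determines the required sample size.

**Lemma 5.4.** Let $\epsilon_1=\min\{1,\delta_0\sqrt w/6\}$ and $\epsilon_3\le\epsilon_1M^{-3/2}$. Suppose that

$$|\widehat\kappa_r(u)-\kappa_r(u)|\le c_0t^m/4\qquad\text{for all }u\in\mathcal N,\ 3\le r\le m.\tag{5.3}$$

Then $|S|\le Cs$, with $C$ independent of $\epsilon_3$, and $\|(\mu_a-\mu_b)_S\|\ge\delta_0$ for all $a\ne b$.

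*Proof.* See §C.1. □

**Lemma 5.5.** Let $S$ satisfy the conclusions of Lemma 5.4, and let $\epsilon_2\in(0,1)$. There is a vector $\theta^\circ$ with $\|\theta^\circ\|\le1$ and $\operatorname{gap}(\theta^\circ)\ge3\delta_1$ such that

$$\Big\|\theta^\circ-\sum_{i=1}^Kq_i\,b_{r_i}(y_i)_S\Big\|\le\epsilon_2,\qquad\sum_i|q_i|\le\Lambda:=C\epsilon_2^{-m}(s/\ell)^{(m-1)/2}.$$

Here $3\le r_i\le m$, and each $y_i$ is $K\ell$-sparse, supported on $S$, and of norm at most one.

*Proof.* See §C.2. □

With $C\ell\log d$ blocks, the errors in (5.3) are at most $C\sqrt{\ell\log d/n}$, except with probability $1/(6d)$. By (4.1), this is at most $CC_*^{-1/2}(\ell/s)^{m/2}$. Hence (5.3) holds for large $C_*$, and both lemmas apply.

Round each $y_i$ toward zero to obtain $y_i'\in\mathcal N$. The maps $b_r$ are $C$-Lipschitz on the unit ball, because $\|Z\|$ is bounded. Rounding therefore changes the sum in Lemma 5.5 by at most $C\Lambda\zeta\sqrt{K\ell}$. This is at most $\epsilon_2$ for small $\epsilon_3$.

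The $K$ vectors $y_i'$ do not depend on part 3. With $C\log d$ blocks, their cumulant vectors are estimated to within $C\eta$ in each coordinate, except with probability $1/(6d)$. Estimation changes the sum by at most

$$C\Lambda\eta\sqrt{|S|}\le C\epsilon_2^{-m}\sqrt{\frac{s^m\log d}{\ell^{m-1}n}}\le\epsilon_2,$$

again by (4.1).

One of the spans in Step 4 thus contains a vector within $3\epsilon_2$ of $\theta^\circ$. The gap is homogeneous and $M^{3/2}$-Lipschitz. Normalizing this vector and moving to the net gives $u\in\mathcal U$ with

$$\operatorname{gap}(u)\ge\frac{3\delta_1-3M^{3/2}\epsilon_2}{1+3\epsilon_2}-M^{3/2}\epsilon_2\ge\delta_1$$

for small $\epsilon_2$. All vectors in $\mathcal U$ are supported on $S$, and $\log|\mathcal U|\le C\ell\log d$. The constants are chosen in the order $\epsilon_1,\epsilon_2,\epsilon_3,C_1,C_*$. □

## 6 Discussion

**Meaning of the Computational Lower Bound:** Theorem 4.5 is an unconditional statement about polynomials. The low-degree heuristic uses degree $O(\ell\log d)$ as a proxy for time $d^{O(\ell)}$ (Hopkins, 2018; Kunisky et al., 2019). If this heuristic is valid for the present testing problem, Proposition 4.6 shows that (4.1) is necessary up to constants, even for a small constant excess risk. This conclusion concerns $s^2\le d^{1-\alpha}$ and $M\ge M_0$. We do not prove the heuristic.

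**Fixed Parameters:** Our results are sharp in $s,d,n$ and $\ell$. We have not optimized the dependence on $K,w,\delta$ and $M$. The constant $c_0$ comes from compactness, and the degree of the polynomial running time depends on $K$. Vanishing separation and growing condition numbers are not covered.

## 7 Conclusion

Sparse clustering with unknown covariance reduces to finding one projection that separates the means. Given such a projection, surrogate labels deliver the minimax rate. The cost of finding it appears only in the required sample size, whose exponent is set by the largest Gauss–Hermite rule that the mixing weights permit.

## A Proof of Lemma 2.1

Let $\xi$ be the largest root of $h_r$. We first check that

$$w_r=1\Big/\sum_{j<r}h_j(\xi)^2.\tag{A.1}$$

By the Christoffel–Darboux formula, $\sum_{j<r}h_j^2=(h_r')^2$ at the roots of $h_r$. The equation $h_r''-zh_r'+rh_r=0$ shows that $(h_r')^2+rh_r^2$ has derivative $2z(h_r')^2$. This even function therefore increases with $|z|$, which proves (A.1).

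Next, let $r\ge2$, and let a finitely supported distribution match the first $2r-2$ moments of $N(0,1)$. We claim that it has an atom of mass at most $w_r$.

Its symmetrization matches $2r-1$ moments. Put $q(z)=h_r(z)/(z-\xi)$. The polynomial $(z-\xi)q^2=h_rq$ has mean zero under the symmetrization. If all atoms of the symmetrization were below $\xi$, they would all be roots of $q$. This is impossible, because $q^2$ has degree $2r-2$ and positive Gaussian mean. So the original distribution has an atom $z_0$ with $|z_0|\ge\xi$.

Let $p(z)=\sum_{j<r}h_j(z_0)h_j(z)$. The mean of $p^2$ equals its Gaussian mean, which is $p(z_0)$. Hence the mass at $z_0$ is at most $1/p(z_0)$. For $j<r$, all roots of $h_j$ lie in $(-\xi,\xi)$, so $|h_j(z_0)|\ge|h_j(\xi)|$. By (A.1), the claim follows. Applied to the $(r+1)$-point rule, it also gives $w_{r+1}\le w_r$.

Now normalize $A$ to have mean zero and variance one. Suppose that $\kappa_3(A)=\dots=\kappa_m(A)=0$, so that $A$ matches $m$ Gaussian moments.

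- If $m=2K$, consider the square of a nonzero polynomial of degree at most $K$ that vanishes on the atoms. Its mean is zero under $A$ and positive under $N(0,1)$, a contradiction.
- If $m<2K$, apply the claim with $r=m/2+1\le K$. It gives an atom of mass at most $w_r<w$, again a contradiction.

So $\max_{3\le r\le m}|\kappa_r(A)|$ never vanishes. It is continuous in the weights and atoms. These range over a compact set, since the atoms lie in $[-w^{-1/2},w^{-1/2}]$ and merging atoms preserves the hypotheses. Both bounds follow. □

## B Proof for the "Refine" Stage

### B.1 Proof of Lemma 5.1

Let $p$ have degree at most $2K$ and bounded coefficients, and let $v\in\{\sigma^2,\sigma'^2\}$. Comparing the means of $W_{-v}p$ under the two mixtures gives

$$\Big|\sum_a\pi_a(W_{\sigma^2-v}p)(z_a)-\sum_a\pi_a'(W_{\sigma'^2-v}p)(z_a')\Big|\le C\tau'.\tag{B.1}$$

Put $\Delta=\sigma^2-\sigma'^2$, $q_0(z)=\prod_{a\le k}(z-z_a)$ and $q_1(z)=\prod_{a\le k'}(z-z_a')$.

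Suppose $\Delta\ge0$, and take $v=\sigma'^2$ and $p=q_1^2$. The second sum vanishes. The first is at least $k'!\,\Delta^{k'}$, as one sees from the top Hermite coefficient of $q_1(z_a+\sqrt\Delta\,G)$. If $\Delta<0$, use $v=\sigma^2$ and $p=q_0^2$ instead. In both cases, $|\Delta|\le C\tau'^{1/K}$.

Now take $v=\sigma^2$ and $p=q_0^2$. This gives $\sum_a\pi_a'q_0(z_a')^2\le C\tau'^{1/K}$. So each $z_a'$ is within $C\tau'^{1/(2K^2)}$ of some $z_b$. For small $\tau'$, the separation of the template forces distinct $a$ to have distinct $b$. Hence $k'\le k$.

If $k'=k$, relabel by this matching and let $e=\max\{|\Delta|,\max_a|z_a-z_a'|\}$. A Taylor expansion of (B.1) with $v=\sigma'^2$ gives

$$\sum_a\Big[(\pi_a-\pi_a')\,p(z_a')+\pi_a(z_a-z_a')\,p'(z_a')+\tfrac12\pi_a\Delta\,p''(z_a')\Big]=O(\tau'+e^2).$$

For $p=q_1^2$, only the last terms survive, and $p''(z_a')\ge c$. Thus $|\Delta|\le C(\tau'+e^2)$.

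By Hermite interpolation, we can choose $p$ with bounded coefficients so that one of the $2k$ numbers $p(z_a'),p'(z_a')$ equals one and the others vanish. This bounds each $|\pi_a-\pi_a'|$ and $|z_a-z_a'|$ by $C(\tau'+e^2)$. In particular, $e\le C(\tau'+e^2)$. Since $e\le C\tau'^{1/(2K^2)}$ is small, we get $e\le C\tau'$, and the lemma follows. □

### B.2 Proof of Lemma 5.2

Let $N,B,\Gamma$ have columns $\nu_a,\beta_a,\gamma_a$, and let $\Pi=\operatorname{diag}(\pi)$. From $\Omega=\Sigma+N\Pi N^T$,

$$\Gamma=B(I-\Pi N^T\Gamma),\qquad B=\Gamma(I+\Pi N^TB),\qquad(I-\Pi N^T\Gamma)^{-1}=I+\Pi N^TB.\tag{B.2}$$

The first identity shows that $\gamma_a$ is supported on $S^*$. It is therefore feasible in Step 5.

We use the basic inequality for an $\ell_1$-constrained Lasso, as in Loh and Wainwright (2012). Put $D=\widehat\gamma_a-\gamma_a$. Optimality, (5.1) and (5.2) give

$$\begin{aligned}\tfrac12D^T\widehat\Omega D&\le\langle\widehat\nu_a-\widehat\Omega\gamma_a,D\rangle+\lambda(\|\gamma_a\|_1-\|\widehat\gamma_a\|_1)\\&\le C\rho\|D\|+C\eta\|D\|_1+\lambda\big(2\sqrt s\|D\|-\|D\|_1\big).\end{aligned}$$

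Split $D$ into blocks of $s$ entries in decreasing order of magnitude. The norms of the blocks sum to at most $\|D\|+\|D\|_1/\sqrt s$. Apply (5.2) to pairs of blocks and use $\|D\|_1\le2R\sqrt s$. This yields

$$|D^T(\widehat\Omega-\Omega)D|\le C\rho\big(\|D\|^2+\|D\|_1^2/s\big)\le C\rho\|D\|^2+C\eta\|D\|_1 .$$

We have $\Omega\succeq M^{-1}I$. For small $\rho$ and large $C_3$, the two displays give $\|D\|^2/(4M)\le C\rho\|D\|$. Hence $\|D\|\le C\rho$.

Next,

$$\langle\widehat\nu_a,\widehat\gamma_b\rangle-\langle\nu_a,\gamma_b\rangle=\langle\nu_a,\widehat\gamma_b-\gamma_b\rangle+\langle e_a,\widehat\gamma_b\rangle+\langle f_a,\widehat\gamma_b\rangle=O(\rho),$$

where the last term uses $\|\widehat\gamma_b\|_1\le R\sqrt s$. The inverse in (B.2) is bounded. So the inverse in Step 6 exists and differs from it by $O(\rho)$. Both conclusions follow from the second identity in (B.2). □

### B.3 Proof of Lemma 5.3

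By Lemma 5.2, (5.1) and (3.1), the quantities $\langle\widehat\beta_a,\bar\mu\rangle$ and $\langle\widehat\beta_a,\widehat\nu_a\rangle-\langle\beta_a,\nu_a\rangle$ are $O(\rho)$. Hence

$$\widehat g_a(x)-g_a(x)=\langle\widehat\beta_a-\beta_a,\,x-\bar\mu\rangle+O(\rho),$$

where the last term does not depend on $x$.

Fix $a\ne b$. Put $U=g_a(X)-g_b(X)$ and $E=\widehat g_a(X)-\widehat g_b(X)-U$. If $\psi^*(X)=a$ and $\widehat\psi(X)=b$, then $0\le U\le|E|$. On this event the two posterior probabilities differ by at most $1-e^{-U}\le U$. It therefore suffices to show that $\mathbb E[U\mathbb 1\{0\le U\le|E|\}]\le C\rho^2$.

Condition on $Y$. Then $(U,E)$ is jointly Gaussian, with $\operatorname{Var}U\ge\delta^2$, $\mathbb EU^2\le C$ and $\mathbb EE^2\le C\rho^2$. Write $E=\vartheta U+E'$ with $E'$ independent of $U$. Then $|\vartheta|\le C\rho\le1/2$ and $\mathbb EE'^2\le C\rho^2$. The event above implies $U\le2|E'|$. Since $U$ has a bounded density,

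$$\mathbb E\big[U\mathbb 1\{0\le U\le2|E'|\}\big]\le C\,\mathbb EE'^2\le C\rho^2.\qquad\square$$

## C Proof for the "Search" Stage

### C.1 Proof of Lemma 5.4

A selected $u$ has $|\kappa_r(u)|\ge c_0t^r/4$ for some $r$, since $t\le1$. Lemma 2.1 gives $\|u\|_Q\ge ct$. The diagonal entries of $Q$ on the support of $u$ therefore sum to at least $c^2t^2$. The selected supports are disjoint and $\operatorname{tr}Q\le M^3$. Hence $|S|\le K\ell M^3/(ct)^2\le Cs$.

At termination, every $u\in\mathcal N$ supported outside $S$ has $|\kappa_r(u)|<c_0t^r$ for all $3\le r\le m$. By Lemma 2.1, $\|u\|_Q<t$. Rounding toward zero shows that every $\ell$-sparse unit vector supported outside $S$ satisfies

$$\|u\|_Q\le t+M^{3/2}\zeta\sqrt\ell\le2t .$$

A unit vector $v$ supported on $S^*\setminus S$ splits into at most $2s/\ell$ pieces with disjoint supports of size at most $\ell$. So $\|v\|_Q\le2t\sqrt{2s/\ell}\le3\epsilon_1$.

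Let $x=\mu_a-\mu_b$. By (2.1), $\|x_{S^*\setminus S}\|\le6\epsilon_1/\sqrt w\le\delta_0$. On the other hand, $\Sigma^{-1}x$ is supported on $S^*$, so

$$\|x_{S^*}\|\ge\frac{x^T\Sigma^{-1}x}{\|\Sigma^{-1}x\|}\ge\frac{\delta}{\sqrt M}=2\delta_0 .$$

Thus $\|x_S\|\ge\delta_0$. □

### C.2 Proof of Lemma 5.5

Let $V$ be the span of the $(\nu_a)_S$, and let $P_V$ be the orthogonal projection onto it. Since $\sum_a\pi_a\nu_a=0$, we have $\dim V\le K-1$. Put $p=\lceil|S|/\ell\rceil\le Cs/\ell$. Let $\mathcal B\subset V$ be the compact set of vectors $\pm b_r(y)_S$, with $r$ and $y$ as in the statement.

**Sparse Projections Reach Every Direction of $V$:** Let $\mathcal A$ be the set of vectors $P_Vy$, where $y$ is $\ell$-sparse, supported on $S$, and of norm at most one. The $\ell$ largest entries of any unit vector in $V$ have norm at least $p^{-1/2}$. So the support function of $\mathcal A$ is at least $p^{-1/2}$ on the unit sphere of $V$. Its convex hull therefore contains the ball of that radius.

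By Carathéodory's theorem, each unit $\theta\in V$ satisfies $\theta/\sqrt p=P_Vy$ for some $K\ell$-sparse $y$ supported on $S$ with $\|y\|\le1$. Then $\langle y,\nu_a\rangle=\langle\theta,\nu_a\rangle/\sqrt p$ for all $a$. It follows that

$$\langle b_r(y)_S,\theta\rangle=p^{-(r-1)/2}\kappa_r(\theta).$$

By Lemma 2.1,

$$\max_{b\in\mathcal B}\langle b,\theta\rangle\ge c_0\,p^{-(m-1)/2}\min\{\|\theta\|_Q,1\}^m.\tag{C.1}$$

**Choice of $\theta^\circ$:** Let $g$ be a standard Gaussian vector in $V$. For each pair $a\ne b$, the event $|\langle g,\mu_a-\mu_b\rangle|\le\delta_0/K^2$ has probability at most $K^{-2}$. Also $\mathbb P\{\|g\|>2\sqrt K\}\le1/4$. By a union bound, some unit $\theta^*\in V$ has

$$\operatorname{gap}(\theta^*)\ge\delta_0/(2K^{5/2})=4\delta_1 .$$

Let $a_0=\min\{1,\delta_1\sqrt w/2\}$. Let $\theta^\circ$ be the projection of $\theta^*$ onto the eigenvectors of $\mathbb E Z_SZ_S^T$ with eigenvalue at least $a_0^2$. Then $\theta^\circ\in V$, $\|\theta^\circ\|\le1$ and $\|\theta^*-\theta^\circ\|_Q\le a_0$. By (2.1), $\operatorname{gap}(\theta^\circ)\ge3\delta_1$. Moreover, $\langle\theta^\circ,\theta\rangle\le\|\theta\|_Q/a_0$ for all $\theta\in V$.

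**Representation of $\theta^\circ$:** Put $\Lambda'=p^{(m-1)/2}/[c_0(a_0\epsilon_2)^m]$, and let $\theta\in V$ be a unit vector. If $\|\theta\|_Q\le a_0\epsilon_2$, then $\langle\theta^\circ,\theta\rangle\le\epsilon_2$. Otherwise, (C.1) gives $\Lambda'\max_{b\in\mathcal B}\langle b,\theta\rangle\ge1$. In both cases,

$$\langle\theta^\circ,\theta\rangle\le\epsilon_2+\Lambda'\max_{b\in\mathcal B}\langle b,\theta\rangle .$$

By convex separation, $\theta^\circ$ is within $\epsilon_2$ of $\Lambda'\operatorname{conv}(\mathcal B)$. Carathéodory's theorem reduces the convex combination to $K$ terms, and $\Lambda'\le\Lambda$. □

## D Proof of the Lower Bounds

### D.1 Proof of Proposition 4.2

The Varshamov–Gilbert bound gives $e^{cs\log d}$ unit vectors $z\in\mathbb R^{d-1}$ that are $(s-1)$-sparse and pairwise at least $1/2$ apart. Let $t^2=c's\log d/n$ for a small $c'\le1/4$. For $v=(\sqrt{1-t^2},\,tz)$, consider the balanced mixture of $N(\delta v/2,I)$ and $N(-\delta v/2,I)$. It belongs to $\mathcal M_d(s)$. Call its Bayes rule $\psi_v$.

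By convexity, the Kullback–Leibler divergence between two such samples of size $n$ is at most $n\delta^2t^2/2$. For small $c'$, Fano's inequality shows that every estimator of $v$ errs with probability at least $1/2$ for some $v$.

Let $\Phi$ be the standard Gaussian measure on $\mathbb R^d$. Relative to $\Phi$, the two weighted component densities differ by $e^{-\delta^2/8}|\sinh(\delta v^Tx/2)|\ge c|v^Tx|$. Also $\int_F|v^Tx|\,d\Phi\ge\Phi(F)^2/4$ for every measurable $F$, because $\Phi\{|v^Tx|\le u\}\le u$. Hence

$$\mathcal E_v(\psi)\ge c\min_\sigma\Phi\{\sigma\psi\ne\psi_v\}^2 .$$

For $v\ne v'$, the angle between them lies in $[t/2,\pi/2]$. So $\Phi\{\sigma\psi_v\ne\psi_{v'}\}\ge t/(2\pi)$ for every permutation $\sigma$. By the triangle inequality, no rule has excess risk below $ct^2$ for two different $v$. An estimator with smaller risk would therefore identify $v$, and the proposition follows. □

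### D.2 Proof of Theorem 4.5

Under $P_v$, the projection $v^TX$ has the law of $\sqrt\omega A+\sqrt{1-\omega}\,G$. The orthogonal part of $X$ is an independent standard Gaussian. The likelihood ratio against $N(0,I)$ is thus $\sum_ja_jh_j(v^Tx)$, where $a_j=\omega^{j/2}\mathbb Eh_j(A)$.

We have $a_0=1$ and $a_1=\dots=a_{m-1}=0$. The likelihood ratio is bounded, since $1-\omega<1$. So $\chi=\sum_{j\ge1}a_j^2$ is a finite constant.

Put $D=\ell\log d$. Expand the likelihood ratio of $\mathbb P$ in the Hermite basis, and use $\mathbb E[h_i(v^TX)h_j(v'^TX)]=\mathbb 1\{i=j\}\langle v,v'\rangle^j$ for $X\sim N(0,I)$. For independent $v,v'$ drawn from the prior, the Cauchy–Schwarz inequality gives

$$\frac{(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2}{\operatorname{Var}_{\mathbb Q}f}\le\mathbb E\sum_{1\le j_1+\dots+j_n\le D}\ \prod_{i=1}^na_{j_i}^2\langle v,v'\rangle^{j_i}\le\mathbb E\sum_{1\le q\le D}\frac{(n\chi\langle v,v'\rangle^m)^q}{q!}.\tag{D.1}$$

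Here $q$ counts the nonzero indices $j_i$, and we used $0\le\langle v,v'\rangle\le1$.

For $x\ge0$,

$$\sum_{q\le D}\frac{x^q}{q!}\le\exp\big(mD^{1-1/m}x^{1/m}\big).$$

For $x\le D$, this follows by bounding the sum by $e^x$. For $x>D$, bound it by $(ex/D)^D$ and use $1+\log y\le my^{1/m}$.

If $|T\cap T'|=j$, then $\langle v,v'\rangle=j/s$. The last sum in (D.1) vanishes for $j=0$. For $j\ge1$, it is at most

$$\exp\big(m(c_\alpha\chi)^{1/m}j\log d\big)\le d^{\alpha j/2}$$

when $c_\alpha$ is small. Finally, $\mathbb P\{|T\cap T'|=j\}\le\binom sj(s/d)^j\le d^{-\alpha j}$. So (D.1) is at most $\sum_{j\ge1}d^{-\alpha j/2}\le2d^{-\alpha/2}$. □

### D.3 Proof of Proposition 4.6

Under $P_v$, the vector $X$ has mean zero and identity covariance. The Bayes region of the component with the largest node is a halfspace $\{v^Tx>t_0\}$. Hence $\mathbb E[X\mathbb 1\{v^TX>t_0\}]=c_1v$ for a constant $c_1>0$.

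The difference between the two largest posterior probabilities has a law that does not depend on $d$ or $v$, and has no atom at zero. So for small $\epsilon_0$, a rule $\psi$ with $\mathcal E(\psi)\le\epsilon_0$ differs from $\psi^*$, after relabeling, with probability at most $(c_1/8)^2$. By the Cauchy–Schwarz inequality, some label $a$ then satisfies

$$\big\|\mathbb E[X\mathbb 1\{\psi(X)=a\}]-c_1v\big\|\le c_1/8 .$$

With $O(s\log d)$ fresh observations, estimate these $K$ expectations to within $c_1/(8\sqrt s)$ in each coordinate, with probability $0.95$. Let $u_a$ be the $s$-sparse unit vector with the largest inner product with the $a$-th estimate. For the label above, comparing $u_a$ with $v$ gives $\langle u_a,v\rangle\ge1/2$.

Under $P_v$, we have $\mathbb Eh_m(u_a^TX)=a_m\langle u_a,v\rangle^m$. Here $a_m\ne0$, since a distribution with $m/2$ atoms cannot match $m$ Gaussian moments. Under $N(0,I)$, this expectation is zero for every unit vector. Estimate it for each $a$ from $O(1)$ further observations, and reject if some estimate exceeds $2^{-m-1}|a_m|$ in absolute value. The variances are bounded, so Chebyshev's inequality gives the stated error probabilities. □
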